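\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bT}{\mathbf T}
\newcommand{\hel}{d_{\mathrm h}}
\newcommand{\nid}{n^*_{\textup{\texttt{identical}}}}
\newcommand{\nnid}{n^*_{\textup{\texttt{non-identical}}}}
\newcommand{\nada}{n^*_{\textup{\texttt{adaptive}}}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\title{The price of quantization in binary hypothesis testing:\\
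Exact constants, convex hypotheses, and identical channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary hypothesis testing when every sample must be reduced to one of $D$ messages. Pensia, Jog, and Loh proved that two distributions distinguishable from $n$ raw samples are distinguishable from $O(n\max\{1,(\ln n)/D\})$ messages, and that this order is optimal. We strengthen their theorem in two ways. First, we show that the worst case is $(1+o(1))\,n\,u\coth u$, where $u=\frac{\ln n}{2(D-1)}$. This holds uniformly in $D$, at every fixed error probability, with or without sequential adaptivity. We also find the leading term for alphabets of any size $k\gg D$. Second, we replace the two distributions by arbitrary convex sets. The order of the bound is unchanged, and so is the leading constant whenever the blow-up is unbounded. In particular, $(\frac12+o(1))\,n\ln n$ one-bit messages always suffice. For convex sets, the users must be allowed different channels: with a common channel, the worst case is $\Theta(n^{1+1/(D-1)})$.
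\end{abstract}

\section{Introduction}

A statistician who collects data over a network often receives only a few bits about each observation. The effect of this restriction on testing is the subject of decentralized detection~\cite{Tsi93}, and more recently of a non-asymptotic theory of inference under information constraints~\cite{ACT20,PJL24a,KPJ25}. In the basic model, each user holds one sample from an unknown distribution on $k$ symbols. The user passes it through a channel with $D$ outputs, and a server decides between two hypotheses from the messages. We ask how many users are needed if $n$ unquantized samples would have been enough.

\paragraph{Simple hypotheses}
When each hypothesis is a single distribution, the main theorem of Pensia, Jog, and Loh~\cite[Theorems 4.1 and 4.3]{PJL24a} bounds the number of users by
\begin{equation}\label{eq:old}
O\left(n\max\left\{1,\frac{\min\{k,\ln n\}}{D}\right\}\right),
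\end{equation}
and shows that the logarithm cannot be removed. A closely related result for mutual information is due to Bhatt, Nazer, Ordentlich, and Polyanskiy~\cite{BNOP21}. Following~\cite{PJL24b}, Kazemi, Pensia, and Jog~\cite{KPJ25} extended the logarithmic bound to general priors and error probabilities, and showed that sequential adaptivity saves at most a constant factor. All of these results leave a constant undetermined. For example, the Hellinger inequality behind~\eqref{eq:old} has constant $1800$ in~\cite{PJL24a}, and its one-bit version has constant $50$ in the recent treatment of Compton and Li~\cite{CL26}. Once $D$ is of order $\ln n$, the whole cost of quantization is hidden in this constant.
\begin{center}\it
What is the exact worst-case cost of using $D$ messages?
\end{center}
We show that the worst-case number of users is $(1+o(1))Kn$, where
\begin{equation}\label{eq:K}
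K=K(n,k,D):=\frac{k\tanh\frac{\ln n}{2k}}{(D-1)\tanh\frac{\ln n}{2(D-1)}},
\end{equation}
whenever $n\to\infty$ and $k/D\to\infty$. For unrestricted alphabets, this becomes
\[
K=u\coth u,\qquad u=\frac{\ln n}{2(D-1)}.
\]
Thus one-bit messages cost a factor $(\frac12+o(1))\ln n$, while $D\sim\ln n$ messages cost about $8.2\%$ more samples. The cost vanishes exactly when $D/\ln n\to\infty$. The formula does not depend on the fixed error probability, and it is the same for identical, non-identical, and adaptive channels.

The Hellinger distance determines sample complexity only up to a constant, so a sharp inequality for it would not give~\eqref{eq:K}. We instead construct one channel that satisfies a sharp inequality for a whole class of divergences at once. This class is rich enough to determine the limiting error probability.

\paragraph{Convex hypotheses}
The bound~\eqref{eq:old} also holds when the hypotheses are total variation balls~\cite[Theorem 4.6]{PJL24a}. That proof needs a least favorable pair in Huber's sense of stochastic ordering~\cite{Hub65,VBP94}, and recent work on quantized e-variables also assumes a least favorable pair~\cite{SR26}. General convex sets need not have one. Without communication constraints this is no obstacle: by results of Le Cam and Birg\'e~\cite{LeC86,Bir13}, two convex sets are as easy to test as their hardest pair, up to a constant.
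\begin{center}\it
Does the bound~\eqref{eq:old} hold for all convex hypotheses?
\end{center}
We show that it does, with no adaptivity and no shared randomness. When $K\to\infty$, even the sharp bound $(1+o(1))Kn$ holds. However, the equivalence of identical and non-identical channels~\cite[Lemma 4.2]{PJL24a} fails. If all users must apply the same channel, the worst case is $\Theta(n^{1+1/(D-1)})$.

\paragraph{Our contributions}
\begin{enumerate}
\item (Simple hypotheses.) Theorems~\ref{thm:upper} and~\ref{thm:lower} establish the factor~\eqref{eq:K}. The upper bound uses one efficiently computable threshold channel, and the lower bound covers adaptive protocols.
\item (Convex hypotheses.) Theorem~\ref{thm:convex} extends~\eqref{eq:old} to all compact convex sets, with the optimal constant when $K\to\infty$.
\item (Identical channels.) Theorems~\ref{thm:idupper} and~\ref{thm:idlower} determine the cost of a common channel for convex sets, up to constants independent of $D$.
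\item (Technical results.) Theorem~\ref{thm:rdpi} is a reverse data processing inequality with the optimal constant. It holds simultaneously for all bounded $f$-divergences with $0<f''(1)<\infty$.
\end{enumerate}
Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:rdpi} proves the reverse data processing inequality. Sections~\ref{sec:simple} and~\ref{sec:convex} treat simple and convex hypotheses. One limit lemma is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\Delta_k$ for the set of distributions on $k$ symbols. The value $k=\infty$ means that any finite alphabet is allowed. A channel $\bT$ maps $p$ to $\bT p$, and $\hel^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. We write $\E[A;B]$ for $\E[A\mathbf 1_B]$, and $\Phi$ for the standard normal distribution function. An error level $\delta\in(0,1)$ is fixed throughout; \cite{PJL24a} takes $\delta=0.1$. We define $z_\delta>0$ by $2\Phi(-z_\delta)=\delta$. Constants hidden by $\lesssim$ and $\asymp$ depend only on $\delta$.

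\subsection{Scores and gains}

\begin{definition}[Score]
The \emph{score} of a pair $(p,q)$ is the random variable $X=(p_i-q_i)/(p_i+q_i)$, where $i$ is drawn from $m=(p+q)/2$. We put $V=V(p,q)=\E X^2$, which is half the triangular discrimination.
\end{definition}

We have $\E X=0$ and $|X|\le1$. Conversely, every finitely supported variable with these two properties is a score: take $p=m(1+X)$ and $q=m(1-X)$. Since $\hel^2=2-2\E\sqrt{1-X^2}$, we have $V\le \hel^2\le 2V$. The score of $(\bT p,\bT q)$ is $Y=\E[X\mid\text{message}]$. A \emph{threshold channel} divides $[-1,1]$ into at most $D$ intervals and reports the one containing $X$. Equivalently, it thresholds the likelihood ratio.

The \emph{gain} of a possibly randomized statistic $g$ of the sample is
\begin{equation}\label{eq:gain}
J(g):=\E[2gX-g^2]=\E_p[g-g^2/2]-\E_q[g+g^2/2].
\end{equation}
It is affine in $(p,q)$. If $g$ is a function of the message, then
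\begin{equation}\label{eq:var}
J(g)=\E[2gY-g^2]\le\E Y^2=V(\bT p,\bT q),
\end{equation}
with equality for $g=Y$.

\subsection{Testing under communication constraints}

\begin{definition}[Sample complexities]
Let $\cP,\cQ\subseteq\Delta_k$. The samples are i.i.d.\ from a member of $\cP\cup\cQ$. A test \emph{succeeds} if its largest error probability over $\cP$ and its largest error probability over $\cQ$ sum to at most $\delta$. Let $n^*(\cP,\cQ)$ be the least number of samples for which some test succeeds.

When each sample first passes through a possibly randomized channel with $D$ outputs, we define
\[
\nid(\cP,\cQ,D)\ \ge\ \nnid(\cP,\cQ,D)\ \ge\ \nada(\cP,\cQ,D)
\]
in the same way. In the first model all users apply one channel. In the second the channels are fixed in advance but may differ. Neither model has shared randomness. In the third, each channel may depend on shared randomness and on earlier messages. For singletons we write $p,q$ in place of $\cP,\cQ$.
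\end{definition}

For a pair, the least sum of errors from $N$ samples is $e_N(p,q)=\sum\min\{p^{\otimes N},q^{\otimes N}\}$. The affinity $A=\sum_i\sqrt{p_iq_i}$ lies in $[1-V,1-V/2]$, so the standard comparisons between affinity and total variation give
\begin{equation}\label{eq:basic}
e_N\le A^N\le e^{-NV/2},\qquad (1-e_N)^2\le1-A^{2N}\le2NV.
\end{equation}
We use the Le Cam--Birg\'e theorem in the following form.

\begin{fact}[Separating convex sets]\label{fact:sep}
Let $\cP,\cQ$ be compact and convex, and suppose that $\Gamma:=\min_{\cP\times\cQ}V>0$. There are a function $g$ with values in $[-1,1]$ and a number $\tau$ such that
\begin{equation}\label{eq:sep}
\E_p[g-g^2/2]\ge\tau+\Gamma/2\quad(p\in\cP),\qquad
\E_q[g+g^2/2]\le\tau-\Gamma/2\quad(q\in\cQ).
\end{equation}
Moreover, $(1-\delta)^2/(2\Gamma)\le n^*(\cP,\cQ)\le\lceil 2/(\delta\Gamma)\rceil$.
\end{fact}

\begin{proof}
We have $V=\max_{|g|\le1}J(g)$, and $J$ is concave in $g$ and affine in $(p,q)$. The minimax theorem gives one $g$ with $J(g)\ge\Gamma$ for all pairs, which is~\eqref{eq:sep}. Compare the average of $g$ over $N$ samples with $\tau$. If $s$ is the second moment of $g$ under the true distribution, Chebyshev's inequality bounds the error by $4s/(N(\Gamma+s)^2)\le1/(N\Gamma)$. The lower bound follows from~\eqref{eq:basic}.
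\end{proof}

\paragraph{The blow-up factor}
Put $L=\ln n$ and
\[
\Psi_L(s)=s\tanh\frac{L}{2s},\qquad \Psi_L(\infty)=\frac L2,\qquad\text{so that}\qquad K=\frac{\Psi_L(k)}{\Psi_L(D-1)}.
\]
The map $(L,s)\mapsto\Psi_L(s)$ is concave, homogeneous of degree one, and increasing in both arguments. Hence it is subadditive in $s$, and multiplying its arguments by $1+o(1)$ multiplies its value by $1+o(1)$. Also $\Psi_L(s)\asymp\min\{s,L\}$, so $K\lesssim\max\{1,\min\{k,L\}/D\}$.

A sequence of triples $(n,k,D)$ with $D\ge2$ is \emph{admissible} if $n\to\infty$ and $k/D\to\infty$. The second condition is automatic for $k=\infty$. All limits are taken along such sequences, and the distributions may vary along the sequence. Since the sequences are arbitrary, the resulting estimates are uniform. If $K\to\infty$, then the sequence is admissible and
\begin{equation}\label{eq:largeK}
D=o(L),\qquad\Psi_L(k)\to\infty,\qquad K\sim\Psi_L(k)/(D-1).
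\end{equation}

\section{A sharp reverse data processing inequality}\label{sec:rdpi}

\begin{definition}[Regular divergence]
A \emph{regular divergence} is a functional $I_w(p,q)=\E[X^2w(X)]$, where $w:[-1,1]\to(0,\infty)$ is continuous.
\end{definition}

Let $f$ be convex, with $f(1)=0$ and $0<f''(1)<\infty$, and suppose that $f(0+)$ and $\lim_{t\to\infty}f(t)/t$ are finite. Then its $f$-divergence is regular, with
\[
w(x)=x^{-2}\left((1-x)f\Big(\frac{1+x}{1-x}\Big)-2f'(1)x\right),\qquad w(0)=2f''(1).
\]
Examples are the Hellinger divergences of all orders in $(0,1)$, and the mutual information for any fixed nondegenerate prior on $\{p,q\}$.

\subsection{Main result}

\begin{theorem}[Sharp reverse data processing]\label{thm:rdpi}
Consider an admissible sequence.
\begin{enumerate}
\item[(a)] Let $p,q\in\Delta_k$ satisfy $\liminf nV(p,q)>0$. There are threshold channels $\bT$ with at most $D$ outputs such that, for every regular divergence,
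\[
I_w(\bT p,\bT q)\ge(1-o(1))\,I_w(p,q)/K.
\]
The channels do not depend on $w$. They can be found in time polynomial in $D$ and the alphabet size.
\item[(b)] For every constant $v>0$, there are $p,q\in\Delta_k$ with $V(p,q)=v/n$ and $\max|X|\to0$ such that, for every regular divergence and uniformly over channels with $D$ outputs,
\[
I_w(\bT p,\bT q)\le(1+o(1))\,I_w(p,q)/K.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Mutual information]
Fix the prior, and consider pairs with mutual information at least $\beta\to0$. With $t=(D-1)/\ln(1/\beta)$, the worst-case fraction of information that $D$ levels retain is $(1+o(1))\,2t\tanh\frac1{2t}$. For large $t$, \cite[Theorem 1]{BNOP21} bounds the lost fraction by $O(1/t)$. On the limiting curve above, the lost fraction is asymptotic to $1/(12t^2)$.
\end{remark}

\subsection{Two randomized quantizers}

The first quantizer applies a random shift, as in dithering~\cite{GS93}, to a grid that is uniform on an inverse hyperbolic sine scale. Adler, Tang, and Polyanskiy~\cite{ATP22} found a related scale to be minimax for high-resolution quantization of probability vectors. Here it gives exact moment identities for every $D$.

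\begin{lemma}[Shifted grid]\label{lem:sinh}
Let $D\ge2$ and $\ell>0$, and put $u=\ell/(D-1)$ and $\theta=(\tanh u)/u$. There is a random nondecreasing function $c$ on $[-1,1]$, with at most $D$ values, such that for every $x$,
\[
\E[2xc(x)-c(x)^2]\ge\theta\Big(x^2-\frac1{2\sinh^2\ell}\Big).
\]
\end{lemma}

\begin{proof}
Let $\epsilon=1/(\cosh u\sinh\ell)$, and write $x=\epsilon\cosh u\sinh s$ with $|s|\le\ell$. For $U$ uniform on $(0,1]$, let $t_i=(2U+2i-D)u$ for $0\le i<D$. The window $(s-u,s+u]$ lies in $(-Du,Du]$. It therefore contains exactly one $t_i$, and this point is uniform on the window. Set $c(x)=\epsilon\sinh t_i$. Integrating over the window gives
\begin{align*}
\E c(x)&=\epsilon\sinh s\,\frac{\sinh u}{u}=\theta x,\\
\E c(x)^2&=\frac{\epsilon^2}{2}\Big(\cosh 2s\,\frac{\sinh2u}{2u}-1\Big)
=\theta x^2+\frac{\theta}{2\sinh^2\ell}-\frac{\epsilon^2}2.\qedhere
\end{align*}
\end{proof}

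\begin{remark}[A non-asymptotic bound]
Take $\sinh^2\ell=1/V$, so that $2\ell\le\ln(6/V)$. By~\eqref{eq:var}, some realization of $c$ defines a threshold channel with $V(\bT p,\bT q)\ge\theta V/2$. Since $1/\theta\le1+u$, every pair $p\ne q$ has a threshold channel with
\[
\frac{\hel^2(p,q)}{\hel^2(\bT p,\bT q)}\le4+\frac{2\ln(12/\hel^2(p,q))}{D-1}.
\]
\end{remark}

The second quantizer takes advantage of a small alphabet. It chooses thresholds between consecutive values of $X$ by systematic sampling~\cite{Mad49}, with weights that make the expected gain telescope.

\begin{lemma}[Sampled thresholds]\label{lem:atoms}
Let $X$ be the score of a pair in $\Delta_k$, and let $0<a<\eta\le1$. Put $W=2+\Psi_{\ln(1/a^2)}(k)$ and $\Lambda=W/(D-1)$, and suppose that $\Lambda\ge1$. There is a nondecreasing $g:[-1,1]\to[-2\eta,2\eta]$, with at most $D$ values, such that $2xg(x)\ge g(x)^2$ for all $x$ and
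\[
J(g(X))\ge\frac{(1-e^{2-2\Lambda})^2}{\Lambda}\,\E[X^2;\,a\le|X|\le\eta].
\]
\end{lemma}

\begin{proof}
Let $x_1<x_2<\cdots$ be the values of $X$ in $[a,\eta]$, and let $x_0=0$. Define
\[
c_i=x_i+x_{i-1},\qquad\omega_i=\frac{x_i-x_{i-1}}{x_i+x_{i-1}}.
\]
Then $\omega_1=1$, and $\omega_i=\tanh(\frac12\ln(x_i/x_{i-1}))$ for $i\ge2$. Make the same definitions for $-X$. Over the two sides, there are at most $k$ arguments of $\tanh$, and their sum is at most $\ln(1/a)$. By concavity, the total weight is at most $W$.

Place half-open intervals of lengths $\omega_i$ consecutively in $[0,W)$, first for $X$ and then for $-X$. Let $U$ be uniform on $[0,1)$. Mark an index if its interval contains one of the $D-1$ points $\Lambda(U+r)$, $0\le r\le D-2$. Since $\omega_i\le\Lambda$, index $i$ is marked with probability $\omega_i/\Lambda$.

For $x\ge0$, let $g(x)=c_i$ for the largest marked $i$ with $x_i\le x$, and let $g(x)=0$ if there is none. Define $g$ on the negative side by the reflected rule. Then $g$ is nondecreasing and has at most $D$ values. Because $c_i\le2x_i$, we also have $|g|\le2\eta$ and $2xg(x)\ge g(x)^2$.

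Fix $j$, and let $h\ge0$ be the least index with $\omega_{h+1}+\dots+\omega_j\le\Lambda$. At most one of $h+1,\dots,j$ is marked, and if one is, it determines $g(x_j)$. Therefore
\[
\E_U[2x_jg(x_j)-g(x_j)^2]\ge\frac1\Lambda\sum_{i=h+1}^j\omega_i(2x_jc_i-c_i^2)=\frac{(x_j-x_h)^2}{\Lambda},
\]
where we used $\omega_ic_i=x_i-x_{i-1}$ and $\omega_ic_i^2=x_i^2-x_{i-1}^2$. If $h=0$, then $x_h=0$. Otherwise, minimality of $h$ gives $\ln(x_j/x_h)\ge2\sum_{i=h+1}^j\omega_i\ge2(\Lambda-1)$. The negative side is the same. Averaging over $X$ and choosing the best $U$ proves the lemma.
\end{proof}

\begin{corollary}[A small statistic with large gain]\label{cor:small}
Suppose that $K\to\infty$ and $\liminf nV>0$, and put $\eta=K^{-1/4}$. There is a nondecreasing $g:[-1,1]\to[-2\eta,2\eta]$, with at most $D$ values and with $2xg(x)\ge g(x)^2$, for which one of the following holds:
\begin{enumerate}
\item[(i)] $J(g(X))\ge K^{1/4}\,V/(2K)$;
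\item[(ii)] $\E[X^2;|X|>\eta]\le\eta V$ and $J(g(X))\ge(1-o(1))V/K$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\E[X^2;|X|>\eta]>\eta V$, then by symmetry we may assume $\P(X>\eta)\ge\eta V/2$. The function $g(x)=\eta\mathbf 1\{x>\eta\}$ has gain at least $\eta^3V/2$, which is~(i). Otherwise, apply Lemma~\ref{lem:atoms} with $a^2=1/(nL)$. By~\eqref{eq:largeK}, $\Lambda\sim K$. Also $\E[X^2;|X|<a]\le a^2=o(V)$, which gives~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rdpi}(a)}

Let $\zeta=\min\{k/D,L\}^{1/2}$, which tends to infinity.

\paragraph{Case 1: $D\le L/\zeta$}
Here $K\gtrsim\min\{k,L\}/D\ge\zeta$. Let $\bT$ report the value of $g(X)$ from Corollary~\ref{cor:small}. Under~(i), the claim follows from~\eqref{eq:var}, because $w$ is bounded above and away from zero.

Under~(ii), we have $I_w(p,q)=(w(0)+o(1))V$. Since $|g|\le2\eta$,
\[
J(g)=\E[2gY-g^2]\le\E[Y^2;|Y|\le\sqrt\eta]+4\sqrt\eta\,\E[Y^2;|Y|>\sqrt\eta].
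\]
On $[-\sqrt\eta,\sqrt\eta]$ we have $w\ge w(0)-o(1)$, and eventually $w\ge4\sqrt\eta\,w(0)$ everywhere. Hence $I_w(\bT p,\bT q)\ge(w(0)-o(1))J(g)$, and the claim follows.

\paragraph{Case 2: $D>L/\zeta$}
Here $D\ge\sqrt L$ and $k/L\ge\zeta$, so $D\to\infty$ and $\Psi_L(k)\sim L/2$. Apply Lemma~\ref{lem:sinh} with $D'=D-\lceil\sqrt D\rceil-1$ values and $\sinh^2\ell=nL$. Then $2\ell\sim L$, so $\theta=\Psi_{2\ell}(D'-1)/\ell\sim1/K$. Put $\eta=D^{-1/4}$, and choose a realization of $c$ with
\[
\E[2Xc(X)-c(X)^2;|X|\le\eta]\ge\theta\Big(\E[X^2;|X|\le\eta]-\frac1{2nL}\Big).
\]
Let $\bT$ be the common refinement of three partitions of $[-1,1]$: the level sets of $c$, the partition into $[-\eta,\eta]$ and its two sides, and a partition into $\lceil\sqrt D\rceil$ equal intervals. It has at most $D$ cells.

On $\{|X|\le\eta\}$, both $w(X)$ and $w(Y)$ equal $w(0)+o(1)$. Applying~\eqref{eq:var} cell by cell shows that $\E[Y^2;|X|\le\eta]$ is at least the left side above. On $\{|X|>\eta\}$, we have $|Y-X|\le2\eta^2\le2\eta|X|$, so $Y^2w(Y)=(1+o(1))X^2w(X)$ uniformly. Add the two contributions and use $\theta\le1$ and $1/(nL)=o(V)$. This gives $I_w(\bT p,\bT q)\ge(1-o(1))\,\theta\,I_w(p,q)$.

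In both cases, as $U$ varies, the number of different partitions of the alphabet is at most linear in its size. They can be listed and compared in polynomial time. \qed

\subsection{Tightness: Proof of Theorem~\ref{thm:rdpi}(b)}

The hard instance in~\cite{PJL24a} spreads $\E X^2$ evenly over dyadic scales. We use a truncated Student distribution with two degrees of freedom. It has the same tail behavior, and its optimal quantizers can be computed exactly.

Replacing $k$ by $\min\{k,\lceil L^2\rceil\}$ changes $\Psi_L(k)$ by a factor $1+o(1)$, so assume that $k$ is finite. Define $\ell$ by $\sinh^2\ell=n/L$, so that $2\ell\sim L$, and write $\Psi=\Psi_{2\ell}$. Let $S$ have density $\sech^2s/(2\tanh\ell)$ on $[-\ell,\ell]$, and put $Z=\sinh S$. For an interval $B=[s,t]$,
\begin{equation}\label{eq:cell}
\P(S\in B)\big(1+\E[Z\mid S\in B]^2\big)
=\frac{(\tanh t-\tanh s)^2+(\sech t-\sech s)^2}{2\tanh\ell\,(\tanh t-\tanh s)}
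=\frac{\tanh\frac{t-s}2}{\tanh\ell}.
\end{equation}
For the last equality, the numerator is $2(\cosh(t-s)-1)/(\cosh s\cosh t)$, and $\tanh t-\tanh s=\sinh(t-s)/(\cosh s\cosh t)$.

Divide $[-\ell,\ell]$ into $k$ equal intervals, and let $I$ be the one containing $S$. Let $(p,q)$ be the pair with score $X=\eta\,\E[Z\mid I]/\sinh\ell$, where $\eta$ is chosen below. Then $\E X=0$ and $|X|\le\eta$. Summing~\eqref{eq:cell} gives
\[
V(p,q)=b\,(\Psi(k)-\Psi(1)),\qquad b=\frac{\eta^2}{\sinh^2\ell\,\tanh\ell}.
\]
Choose $\eta$ so that $V=v/n$. Since $\Psi(k)\to\infty$ and $\Psi(1)\le1$, we have $\eta^2=o(1/L)$.

Any message with $D$ values is a randomized function of $S$, and $Y=\eta\,\E[Z\mid\text{message}]/\sinh\ell$. Mapping $Z$ to the nearest of these $D$ conditional means does not increase the mean squared error. Thus $\E Y^2$ is at most its value for some partition of $[-\ell,\ell]$ into at most $D$ intervals. By~\eqref{eq:cell}, concavity of $\tanh$, and subadditivity of $\Psi$,
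\[
V(\bT p,\bT q)\le b\,(\Psi(D)-\Psi(1))\le b\,\Psi(D-1)=(1+o(1))\,V/K.
\]
Finally, $|X|,|Y|\le\eta\to0$. So $I_w=(w(0)+o(1))V$ both before and after the channel. \qed

\section{Simple binary hypothesis testing}\label{sec:simple}

To pass from divergences to error probabilities, we attach to $N$ samples from $(p,q)$ the measure $Nx^2\,\P(X\in dx)$ on $[-1,1]$, which we call their \emph{profile}. The integral of $w$ against the profile is $NI_w(p,q)$. The first two parts of the next lemma are a form of Le Cam's theory of infinitely divisible experiments~\cite{LeC86}. Appendix~\ref{app} gives a direct proof of all three.

\begin{lemma}[Limiting error]\label{lem:limit}
There is a functional $\cE$ on finite measures on $[-1,1]$ with the following properties.
\begin{enumerate}
\item[(a)] If $N\to\infty$ and the profiles converge weakly to $\nu$, then $e_N(p,q)\to\cE(\nu)$.
\item[(b)] If $\nu$ is a mass $v$ at zero, then $\cE(\nu)=2\Phi(-\sqrt v)$.
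\item[(c)] If $\cE(\nu)\le\delta$ and $\nu'\ge(1+\gamma)\nu$ for some $\gamma>0$, then $\cE(\nu')<\delta$.
\end{enumerate}
\end{lemma}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Along any admissible sequence, all $p,q\in\Delta_k$ with $n^*(p,q)\le n$ satisfy
\[
\nid(p,q,D)\le(1+o(1))\,Kn.
\]
The threshold channel of Theorem~\ref{thm:rdpi}(a) achieves this bound.
\end{theorem}

\begin{proof}
By~\eqref{eq:basic}, $nV\ge(1-\delta)^2/2$, so Theorem~\ref{thm:rdpi}(a) supplies a channel $\bT$. Fix $\gamma>0$ and let $N=\lceil(1+\gamma)Kn\rceil$. Suppose that $e_N(\bT p,\bT q)>\delta$ along a subsequence.

By~\eqref{eq:basic}, $NV(\bT p,\bT q)$ is then bounded. By Theorem~\ref{thm:rdpi}(a) with $w=1$, so is $nV$. Pass to a further subsequence on which the profiles of $n$ raw samples and of $N$ messages converge weakly to $\nu$ and $\nu'$. Theorem~\ref{thm:rdpi}(a) gives $\int w\,d\nu'\ge(1+\gamma)\int w\,d\nu$ for every positive continuous $w$. Hence $\nu'\ge(1+\gamma)\nu$.

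Since $e_n(p,q)\le\delta$, we have $\cE(\nu)\le\delta$. Lemma~\ref{lem:limit} now gives $\lim e_N(\bT p,\bT q)=\cE(\nu')<\delta$, a contradiction.
\end{proof}

\subsection{Lower bound}

For adaptive protocols we use the Fourier representation of $e^{-|s|/2}$. Since $\min\{a,b\}=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$, any two distributions $P,Q$ satisfy
\begin{equation}\label{eq:fourier}
\sum\min\{P,Q\}=\frac1{2\pi}\int_{\mathbb R}\frac{H_t(P,Q)}{t^2+1/4}\,dt,
\qquad H_t(P,Q):=\sum P^{1/2+it}Q^{1/2-it}.
\end{equation}
Terms with $PQ=0$ are zero. We have $|H_t|\le1$, and $H_t$ is multiplicative over products. Because $\E X=0$,
\begin{equation}\label{eq:wt}
H_t(p,q)=1-\E[X^2w_t(X)],\qquad
w_t(x):=\frac{1+2itx-(1+x)^{1/2+it}(1-x)^{1/2-it}}{x^2}.
\end{equation}
The complex function $w_t$ is continuous on $[-1,1]$, with $w_t(0)=2t^2+\frac12$. We also need
\begin{equation}\label{eq:gauss}
\frac1{2\pi}\int_{\mathbb R}\frac{e^{-vw_t(0)}}{t^2+1/4}\,dt=2\Phi(-\sqrt v).
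\end{equation}
Both sides equal $1$ at $v=0$ and have derivative $-e^{-v/2}/\sqrt{2\pi v}$.

\begin{theorem}\label{thm:lower}
Along any admissible sequence, there are $p,q\in\Delta_k$ with $n^*(p,q)\le n$ and
\[
\nada(p,q,D)\ge(1-o(1))\,Kn.
\]
\end{theorem}

\begin{proof}
Fix $\gamma>0$, and take the pair from Theorem~\ref{thm:rdpi}(b) with $v=(1+\gamma)z_\delta^2$. By Lemma~\ref{lem:limit}, $e_n(p,q)\to2\Phi(-\sqrt v)<\delta$, so eventually $n^*(p,q)\le n$. Eventually, every channel also satisfies $\E Y^2\le\Gamma:=(1+\gamma)v/(Kn)$. Let $N=\lfloor Kn/(1+\gamma)^3\rfloor$, so that $N\Gamma\to z_\delta^2/(1+\gamma)$.

Consider an adaptive protocol with $N$ users, and fix its shared randomness at the best value. After each message, give the server an extra, conditionally independent sign. Its mean is $\sqrt{\Gamma-\E Y^2}$ under $p$ and the negative of this under $q$, where $Y$ is the output score of the channel just used. The signs cannot increase the optimal error.

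The scores of the message and of the sign tend to zero uniformly, and their second moments sum to $\Gamma$. Fix $t$. By~\eqref{eq:wt}, the value of $H_t$ for one step, given the history, is $1-\Gamma w_t(0)+o(\Gamma)$, uniformly over histories. Let $P_j,Q_j$ be the laws of the first $j$ steps. Since $\sum\sqrt{P_{j-1}Q_{j-1}}\le1$,
\[
H_t(P_j,Q_j)=(1-\Gamma w_t(0))\,H_t(P_{j-1},Q_{j-1})+o(\Gamma).
\]
Hence $H_t(P_N,Q_N)\to\exp(-w_t(0)z_\delta^2/(1+\gamma))$. By~\eqref{eq:fourier}, \eqref{eq:gauss}, and dominated convergence, the optimal error tends to $2\Phi(-z_\delta/\sqrt{1+\gamma})>\delta$. So $N$ users eventually do not suffice. Letting $\gamma\to0$ slowly completes the proof.
\end{proof}

\subsection{Robust tests}

The reduction used in~\cite{VBP94,PJL24a} loses no constant, so it carries Theorem~\ref{thm:upper} over to contaminated hypotheses.

\begin{corollary}
Let $\cP,\cQ\subseteq\Delta_k$ be disjoint total variation balls of equal radius with $n^*(\cP,\cQ)\le n$. Along any admissible sequence, $\nid(\cP,\cQ,D)\le(1+o(1))Kn$.
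\end{corollary}

\begin{proof}
By Huber's theorem~\cite{Hub65}, there is a pair $(p_1,q_1)\in\cP\times\cQ$ whose likelihood ratio is stochastically smallest under $p_1$ among members of $\cP$, and stochastically largest under $q_1$ among members of $\cQ$. Clearly $n^*(p_1,q_1)\le n$. Apply Theorem~\ref{thm:upper} to this pair. A threshold channel followed by the likelihood ratio test is monotone in the likelihood ratio of each sample. Its two error probabilities are therefore largest at $p_1$ and $q_1$.
\end{proof}

\section{Convex hypothesis testing}\label{sec:convex}

Now let $\cP,\cQ\subseteq\Delta_k$ be arbitrary nonempty compact convex sets. A channel designed for one pair may be useless for another, so we mix channels by a minimax argument.

\subsection{Upper bounds}

\begin{theorem}[Non-identical channels]\label{thm:convex}
Let $n\ge2$, and suppose that $n^*(p,q)\le n$ for every $(p,q)\in\cP\times\cQ$. This holds in particular if $n^*(\cP,\cQ)\le n$. For all $k$ and $D\ge2$,
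\[
\nnid(\cP,\cQ,D)\lesssim n\max\left\{1,\frac{\min\{k,\ln n\}}D\right\}.
\]
If $K\to\infty$, then $\nnid(\cP,\cQ,D)\le(1+o(1))\,Kn$.
\end{theorem}

Singletons are convex, so the last bound is optimal by Theorem~\ref{thm:lower}.

\begin{proof}
Assume first that $K\to\infty$. Fix $\gamma\in(0,1/4)$, and put $\eta=K^{-1/4}$ and $\Gamma=(1-2\gamma)z_\delta^2/(Kn)$.

\paragraph{A statistic for each pair}
Every pair has $nV\ge(1-\delta)^2/2$. We claim that the statistic of Corollary~\ref{cor:small} has gain at least $(1-o(1))z_\delta^2/(Kn)$, uniformly over pairs. Under~(i) this is immediate. Under~(ii), consider a subsequence on which $nV\to v<\infty$. The profiles of $n$ samples converge to a mass $v$ at zero. Lemma~\ref{lem:limit} gives $2\Phi(-\sqrt v)\le\delta$, so $v\ge z_\delta^2$, and the claim follows.

Round each value of $g$ toward zero onto the grid
\[
\cG=\{0\}\cup\{\pm(1-\gamma)^j: j\ge0,\ (1-\gamma)^j\ge n^{-2}\}.
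\]
Multiplying a value by a factor in $[1-\gamma,1]$ keeps at least a $1-\gamma$ fraction of the nonnegative quantity $2xg(x)-g(x)^2$. The values rounded to zero cost $O(n^{-2})$ in total. So for large $n$, every pair has a statistic of gain at least $\Gamma$ that takes at most $D$ values, all in $\cG\cap[-2\eta,2\eta]$.

\paragraph{One mixture for all pairs}
There are finitely many such statistics, and the gain is affine in $(p,q)$. By the minimax theorem, there is a distribution $\mu$ over them whose average gain is at least $\Gamma$ for every pair. Thus~\eqref{eq:sep} holds for some $\tau$, with expectations also taken over $g\sim\mu$.

\paragraph{Removing shared randomness}
Group the statistics by their range $C\subseteq\cG$, and let $\mu_C$ be the probability of group $C$. We have $|\cG|=O(L/\gamma)$, and $D=o(L)$ by~\eqref{eq:largeK}. So the number of groups is at most $(e|\cG|/D)^D=n^{o(1)}$.

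Let $N=\lceil Kn/(1-2\gamma)^2\rceil$, and assign $\lceil N\mu_C\rceil$ users to group $C$. Each of them privately draws $g$ from $\mu$ conditioned on the group, and sends the value of $g$ at the sample. This is a channel with at most $D$ outputs. The server multiplies each value from group $C$ by $N\mu_C/\lceil N\mu_C\rceil$ and forms the total $S$. It decides $\cP$ if $S>N\tau$. There are at most $N+n^{o(1)}$ users.

\paragraph{Error probability}
Fix $p\in\cP$, and put $\sigma^2=\Var_pS$ and $h=N\Gamma\ge z_\delta^2/(1-2\gamma)$. The multipliers are at most one, so $\E_pS=N\E_pg$ and $\sigma^2\le N\E_pg^2$. By~\eqref{eq:sep},
\[
\E_pS-N\tau\ge(h+\sigma^2)/2\ge\sigma\sqrt h.
\]
The summands of $S$ are independent and bounded by $2\eta$. If $\sigma^2\ge\eta$, the Berry--Esseen theorem bounds the error by $\Phi(-\sqrt h)+O(\sqrt\eta)$. If $\sigma^2<\eta$, Chebyshev's inequality bounds it by $4\eta/h^2$. The same bounds hold over $\cQ$. Since $2\Phi(-z_\delta/\sqrt{1-2\gamma})<\delta$, the test eventually succeeds. As $\gamma$ was arbitrary, the second claim follows.

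\paragraph{Bounded $K$}
By the second claim, there is a constant $K_0\ge1$ such that $2Kn$ users suffice whenever $K\ge K_0$. Suppose that $K<K_0$. We may increase $n$, increase $k$, or decrease $D$. First replace $n$ by $\max\{n,\lceil e^{4K_0}\rceil\}$. This multiplies $n$ by at most a constant, and it leaves $K$ bounded because $K\le1+L/2$. Then, while $K<K_0$, lower $D$ by one if $D>2$, and otherwise raise $k$ by one. By subadditivity, each step at most doubles $K$. The process stops because $K(n,\infty,2)\ge L/2\ge2K_0$. At that point $K_0\le K\lesssim1$, so $O(n)$ users suffice.
\end{proof}

For identical channels, we round the separating statistic without bias. Unbiased rounding to exponentially spaced levels is familiar from gradient compression~\cite{HHH22}.

\begin{theorem}[Identical channels]\label{thm:idupper}
If $n^*(\cP,\cQ)\le n$, then $\nid(\cP,\cQ,D)\lesssim n^{1+1/(D-1)}$ for every $D\ge2$.
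\end{theorem}

\begin{proof}
Take $g$ and $\Gamma\gtrsim1/n$ from Fact~\ref{fact:sep}. Let $\epsilon^2=\Gamma/2$, and define $u$ by $\epsilon\sinh((D-1)u)=1$. The $D$ points $\epsilon\sinh((2j-D+1)u)$, $0\le j<D$, run from $-1$ to $1$. Each user rounds $x=g(\text{sample})$ at random to one of its two neighbors $a=\epsilon\sinh(s-u)$ and $b=\epsilon\sinh(s+u)$, so that the result $G$ has mean $x$. With $R=\cosh^2u$,
\[
\E[G^2\mid x]=(a+b)x-ab=Rx^2-(x\cosh u-\epsilon\sinh s)^2+\epsilon^2\sinh^2u\le R(x^2+\epsilon^2).
\]
Hence $J(G/R)\ge(J(g)-\epsilon^2)/R\ge\Gamma/(2R)$ for every pair. By~\eqref{eq:var} and Fact~\ref{fact:sep} applied to $\bT\cP$ and $\bT\cQ$, $O(R/\Gamma)$ users suffice. Finally, $e^{(D-1)u}\le3/\epsilon$, so $R\le e^{2u}\le(18/\Gamma)^{1/(D-1)}$.
\end{proof}

\subsection{Lower bound}

The hard instance asks for the sign of a mean under a second-moment constraint. In the related problem of one-bit mean estimation with finite variance, Lau and Scarlett~\cite{LS26} found a logarithmic penalty for adaptive quantizers. With one common channel, the penalty for our instance is polynomial.

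\begin{theorem}\label{thm:idlower}
For every $n\ge256/\delta$, there are compact convex sets $\cP,\cQ$ on $O(\ln n)$ symbols with $n^*(\cP,\cQ)\le n$ such that, for every $D\ge2$,
\[
\nid(\cP,\cQ,D)\gtrsim n^{1+1/(D-1)}.
\]
\end{theorem}

\begin{proof}
Let $j\ge4$ be the largest integer with $4^j\le\delta n$, and put $\rho=4^{-j}$. The sample $\xi$ takes values in $\{0\}\cup\{\pm2^{-i}:4\le i\le j\}$. Write $\varphi(\xi)=\xi^2+\rho$, and define
\[
\cP=\{p:\E_p[\xi-\varphi(\xi)]\ge0\},\qquad\cQ=\{q:\E_q[\xi+\varphi(\xi)]\le0\}.
\]
These sets contain the point masses at $1/16$ and $-1/16$, respectively. The statistic $\xi$ has gain at least $2\rho$ for every pair, so $n^*(\cP,\cQ)\le n$ by Fact~\ref{fact:sep}.

Fix a channel $\bT$ with $D$ outputs, and let $\Gamma=\min_{\cP\times\cQ}V(\bT p,\bT q)$. By~\eqref{eq:basic}, it suffices to prove $\Gamma\lesssim\rho^{1+1/(D-1)}$. We may assume $\Gamma>0$.

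\paragraph{A test yields a nearly unbiased estimate}
Apply Fact~\ref{fact:sep} to $\bT\cP$ and $\bT\cQ$, obtaining a function $g$ of the message and a number $\tau$. By linear programming duality, there are $\lambda_1,\lambda_2\ge0$ such that, for every symbol $\xi$,
\begin{align*}
\E[g-g^2/2\mid\xi]&\ge\tau+\Gamma/2+\lambda_1(\xi-\varphi(\xi)),\\
\E[g+g^2/2\mid\xi]&\le\tau-\Gamma/2+\lambda_2(\xi+\varphi(\xi)).
\end{align*}
Write $\lambda_1=\lambda-d$ and $\lambda_2=\lambda+d$. Subtracting gives
\[
\E[g^2\mid\xi]+\Gamma\le2d\xi+2\lambda\varphi(\xi).
\]
At $\xi=0$, this gives $\Gamma\le2\lambda\rho$, so $\lambda>0$. At $\xi=\pm\sqrt\rho$, it gives $|d|\le2\lambda\sqrt\rho$, and hence $|d\xi|\le\lambda\varphi(\xi)$ for all $\xi$. Since $\lambda_1,\lambda_2\le2\lambda$, the statistic $G=(g-\tau)/\lambda$ satisfies
\[
|\E[G\mid\xi]-\xi|\le3\varphi(\xi),\qquad\Var(G\mid\xi)\le4\varphi(\xi)/\lambda.
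\]
For $\xi\ne0$, the bias is at most $6\xi^2\le|\xi|/2$. Comparing $\xi=\pm1/16$ and using $|g|\le1$ gives $\lambda\le32$. Also $\E[G\mid\xi]^2\le\frac94\varphi(\xi)$ for every $\xi$. Therefore
\[
\E[G^2\mid\xi]\le R\,\varphi(\xi),\qquad R:=76/\lambda>1.
\]

\paragraph{Counting the values of the estimate}
For every symbol $\xi>0$, the statistic $G$ has a value in $[\xi/8,8R\xi]$. Otherwise we would have
\[
\frac\xi2\le\E[G\mid\xi]\le\frac\xi8+\frac{\E[G^2\mid\xi]}{8R\xi}\le\frac{3\xi}8.
\]
Let $a_1<\dots<a_s$ be the values of $G$ that are at least $\sqrt\rho/8$. Taking $\xi=\sqrt\rho$ and $\xi=1/16$ shows that $a_1\le8R\sqrt\rho$ and $a_s\ge1/128$. If $a_i<1/128$, the smallest symbol $\xi>8a_i$ is at most $16a_i$, so $a_{i+1}\le128Ra_i$. Thus $1/128\le a_1(128R)^{s-1}$. Define $a_1'$ and $s'$ in the same way for $-G$. Multiplying the two bounds gives
\begin{equation}\label{eq:count}
128^{-2}\le a_1a_1'\,(128R)^{s+s'-2}.
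\end{equation}

If $s+s'\le D-1$, we use $a_1a_1'\le(128R)^2\rho$. If $s+s'=D$, then $G$ has no value in $(-a_1',a_1)$, so $(G-a_1)(G+a_1')\ge0$. Taking expectations at $\xi=0$ gives
\[
a_1a_1'\le R\rho+8R\sqrt\rho\cdot3\rho\le128R\rho.
\]
In both cases, \eqref{eq:count} yields $128^{-2}\le\rho\,(128R)^{D-1}$. Hence $R\gtrsim\rho^{-1/(D-1)}$, and $\Gamma\le2\lambda\rho=152\rho/R\lesssim\rho^{1+1/(D-1)}$.
\end{proof}

\section{Discussion}

For simple hypotheses, the worst-case cost of quantization is the explicit factor~\eqref{eq:K}, and a single threshold channel attains it. For convex hypotheses the cost has the same order, but only if users may apply different channels.

Three questions remain open. We have not found the leading constant when $k=O(D)$, where the cost is bounded. For general convex sets with $K$ bounded, Theorem~\ref{thm:convex} is tight only up to a constant. Finally, our error level is fixed and the two errors have equal weight. The order-optimal bounds of~\cite{KPJ25} allow the prior and the error probability to vanish with $n$, and we do not claim that~\eqref{eq:K} is the right factor in that setting.

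\appendix

\section{Limiting error: Proof of Lemma~\ref{lem:limit}}\label{app}

With $w_t$ as in~\eqref{eq:wt}, define
\[
\cE(\nu)=\frac1{2\pi}\int_{\mathbb R}\frac{\exp(-\int w_t\,d\nu)}{t^2+1/4}\,dt.
\]
The integral converges because $\operatorname{Re}w_t\ge0$.

\paragraph{Parts (a) and (b)}
If the profiles converge to $\nu$, then $N(1-H_t(p,q))\to\int w_t\,d\nu$ by~\eqref{eq:wt}. So $H_t(p,q)^N\to\exp(-\int w_t\,d\nu)$. Part~(a) follows from~\eqref{eq:fourier} by dominated convergence. Part~(b) is~\eqref{eq:gauss}.

\paragraph{Monotonicity}
Every finite measure is a weak limit of profiles with $N\to\infty$. By a diagonal argument, it suffices to check this for finitely many masses $\nu_i$ at points $x_i\ne0$. Let $X=x_i$ with probability $\nu_i/(Nx_i^2)$. Put the remaining probability at the point that makes $\E X=0$. That point is $O(1/N)$, so its mass in the profile tends to zero.

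Now realize two measures $\nu$ and $\mu$ in this way, and observe both sets of samples independently. The functions $H_t$ multiply, so the optimal error tends to $\cE(\nu+\mu)$. A test may ignore the second set. Hence $\cE(\nu+\mu)\le\cE(\nu)$.

\paragraph{Part (c)}
By monotonicity, it suffices to show that $\cE(\nu)=\delta$ implies $\cE((1+\gamma)\nu)<\delta$. Realize $\nu$ by $N$ samples from $(p,q)$, and let $M=\lceil\gamma N/2\rceil$. We build a strictly better test from $N+2M$ samples.

Let $\phi\in\{0,1\}$ be the likelihood ratio test on $N$ samples, where $1$ means $p$. Its errors $\alpha=\E_q\phi$ and $\beta=\E_p[1-\phi]$ sum to $e_N$. Let $\bar\phi$ be the average of $\phi$ over all $N$-subsets of the first $N+M$ samples. Hoeffding's variance bound for $U$-statistics~\cite{Hoe48} states that $\Var\bar\phi\le\frac N{N+M}\Var\phi$ under any i.i.d.\ law. Consequently,
\[
\E_p[\bar\phi(1-\bar\phi)]+\E_q[\bar\phi(1-\bar\phi)]
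\ge\frac M{N+M}\big(\alpha(1-\alpha)+\beta(1-\beta)\big)
\ge\frac M{N+M}\,e_N(1-e_N).
\]

Let $\psi$ be the likelihood ratio test on the last $M$ samples. By subadditivity of total variation,
\[
\E_p\psi-\E_q\psi=1-e_M\ge\frac{1-e_N}{\lceil N/M\rceil}.
\]
Decide $p$ with probability
\[
\bar\phi+\bar\phi(1-\bar\phi)\Big(\psi-\frac{\E_p\psi+\E_q\psi}2\Big),
\]
which lies in $[0,1]$. Since $\psi$ and $\bar\phi$ are independent under each hypothesis,
\[
e_{N+2M}\le e_N-\frac{M}{N+M}\cdot\frac{e_N(1-e_N)^2}{2\lceil N/M\rceil}.
\]
We have $e_N\to\delta\in(0,1)$ and $M/N\to\gamma/2$, so the subtracted term stays bounded away from zero. By part~(a), the left side tends to $\cE((1+\gamma)\nu)$, which is therefore less than $\delta$. \qed

\end{document}
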